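\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\I}{{\mathbb I}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\ve}{{\varepsilon}}
\newcommand{\supp}{{\mathrm{supp}\,}}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}

\title[Strong consistency of the $k$-NN rule]{Strong consistency of the
$k$-NN rule in metric spaces and Nagata dimension: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kumari and Pestov (2024) proved that, when distance ties have probability
zero, the $k$ nearest neighbour ($k$-NN) rule is strongly consistent in every
complete separable metric space of sigma-finite Nagata dimension. We give a
short proof. Its geometric part is a union bound over $\beta+2$ random points,
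where $\beta$ is the dimension. It needs no differentiation theorem, no
compactness argument, and no prior knowledge of weak consistency. The same
union bound copes with ties: if they are broken by the method of Devroye,
Gy\"orfi, Krzy\.zak, and Lugosi (1994), the rule is strongly universally
consistent in every separable space of sigma-finite Nagata dimension. This
contains the non-Archimedean theorem of Kumari and Pestov and settles the case
they left open.
\end{abstract}
\maketitle

\section*{Introduction}

In which metric spaces does the error of the $k$ nearest neighbour classifier
tend to the Bayes error almost surely, assuming only that $k\to\infty$ and
$k/n\to0$? In Euclidean space it does. This was shown by Devroye and Gy\"orfi
\cite{DG} and Zhao \cite{Z} for distributions without distance ties, and by
Devroye, Gy\"orfi, Krzy\.zak, and Lugosi \cite{DGKL} for all distributions,
under a suitable randomized tie-breaking. Kumari and Pestov \cite{KP} carried
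the first result over to all complete separable spaces that are sigma-finite
dimensional in the sense of Nagata, and the second to the non-Archimedean ones.
These two theorems are our subject. (A further claim of \cite{KP}, on weak
consistency in spaces of finite de Groot dimension such as the Heisenberg
group, has since been refuted by Pestov \cite{P}.) The difficulty lies in
slowly growing $k$; for $k/\ln n\to\infty$, see Chaudhuri and Dasgupta
\cite{CD}.

The proof of the theorem without ties in \cite{KP}, the only one known to us,
has three components. The first is weak consistency. It is imported from the
theorem of C\'erou and Guyader \cite{CG} combined with the differentiation
theorem of Preiss \cite{preiss83,AQ}; another proof of it is the subject of
\cite{CKP}. The second is a bound on the measure of the set of centres whose
ball of measure $\alpha$ reaches a given point. It is obtained from the
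continuity of the radius of this ball, approximation by compact sets, and a
passage to the limit in a sequence of finite covers. This covering argument is
also the one used in the recent paper of Gy\"orfi, Pestov, Walk, and Weiss
\cite{GPWW}. The third is the classical scheme of \cite[Theorem 11.1]{DGL}:
compare the $k$ nearest neighbours with the sample points in a ball of measure
$k/n$, and apply a concentration inequality.

We keep the third component, replace the second, and dispense with the first.
In Section \ref{s:nagata} the geometric bound is proved in a few lines, by
applying the definition of dimension to independent random points. In Section
\ref{s:noties} the error is majorized by a single random variable. The
geometric bound controls its fluctuations and also, by Stone's device of
approximating with continuous functions \cite{stone}, its mean. This completes
the proof of the main theorem.

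Section \ref{s:ties} treats ties. Two more applications of the same union bound
give strong universal consistency under the tie-breaking of \cite{DGKL} in all
separable sigma-finite dimensional spaces, with no need for non-Archimedean
geometry. To our knowledge this extension is new. In the closing Section
\ref{s:final} we note that, in view of \cite{P}, it answers our opening question
for complete separable spaces and this way of breaking ties.

\section{Preliminaries: the rule and the tools}

\subsection{The learning problem}
Throughout, $(\Omega,d)$ is a separable metric space, not necessarily complete,
with its Borel structure. We write $B(x,r)$, $\bar B(x,r)$ and $S(x,r)$ for the
open ball, the closed ball and the sphere; in particular $B(x,0)=\emptyset$.
Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d.\ elements of
$\Omega\times\{0,1\}$. Let $\mu$ be the law of $X$, and
$\eta\colon\Omega\to[0,1]$ a Borel version of $\PP[Y=1\mid X=x]$. Fix integers
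$1\le k=k_n\le n$ with
\[k\to\infty,\qquad \alpha=\alpha_n=k/n\to0.\]

Let $N_k(x)\subseteq\{1,\ldots,n\}$ be the set of indices of the $k$ points
among $X_1,\ldots,X_n$ nearest to $x$, with ties broken in any measurable way,
and put
\[\eta_n(x)=\frac1k\sum_{i\in N_k(x)}Y_i.\]
The $k$-NN classifier $g_n$ is the indicator function of $\{\eta_n\ge1/2\}$. Its
error $\mathrm{err}(g_n)$ is the probability that $g_n(X)\ne Y$, given the
sample. The least possible error $\ell^\ast$ is that of the indicator $g^\ast$
of $\{\eta\ge1/2\}$. The rule is {\em strongly consistent} if
$\mathrm{err}(g_n)\to\ell^\ast$ almost surely, and {\em strongly universally
consistent} if this holds for every law of $(X,Y)$. Wherever $g_n\neq g^\ast$,
the number $1/2$ lies between $\eta_n$ and $\eta$, whence the well-known bound
\begin{equation}\label{eq:plugin}
0\le\mathrm{err}(g_n)-\ell^\ast=\int_{\{g_n\ne g^\ast\}}\abs{2\eta-1}\,d\mu
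\le2\int\abs{\eta_n-\eta}\,d\mu .
\end{equation}

\subsection{Standard facts}
The support of $\mu$ has full measure, and bounded continuous functions are
dense in $L^1(\mu)$ and in $L^2(\mu)$. If a real random variable $T$ has a
continuous distribution function $G$, then $G(T)$ is uniform on $[0,1]$. Beyond
such textbook material, Sections \ref{s:nagata}--\ref{s:ties} rely only on the
bounded differences inequality.

\begin{thrm}[McDiarmid \cite{McD}]\label{th:mcd}
Let $F$ be a measurable real function of $n$ independent random elements, whose
value moves by at most $c$ when any one argument is replaced. Then
$\PP[F\ge\E F+\ve]\le\exp(-2\ve^2/(nc^2))$ for every $\ve>0$.
\end{thrm}

\section{Dimension in the sense of Nagata and random points}\label{s:nagata}

This section extracts from the definition of dimension the one inequality we
need.

\begin{dfntn}[Preiss \cite{preiss83}, after Nagata]
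A set $Q\subseteq\Omega$ has {\em Nagata dimension $\le\beta$ in $\Omega$ on the
scale $s>0$} if from any finite family of closed balls, centred in $Q$ and of
radii $<s$, one can select balls that cover all the centres, while covering no
point of $\Omega$ more than $\beta+1$ times. The space $\Omega$ is {\em
sigma-finite dimensional} if it is a countable union of such sets $\Omega_j$,
each with its own $\beta_j$ and $s_j$.
\end{dfntn}

Such a set $Q$ has the following property:
\begin{equation}\label{eq:N}
\begin{gathered}
\text{if $y\in\Omega$ and $x_1,\ldots,x_{\beta+2}\in Q\cap B(y,s)$,}\\
\text{then $d(x_i,x_j)\le d(x_i,y)$ for some $i\ne j$.}
\end{gathered}
\end{equation}
Otherwise each of the balls $\bar B(x_i,d(x_i,y))$ would contain no centre but
its own, so none could be discarded, yet all $\beta+2$ of them contain $y$. A
violation of \eqref{eq:N} is a system of strict inequalities, so it survives
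small perturbations of the $x_i$. Hence \eqref{eq:N} passes to the closure of
$Q$, and of course to subsets.

For the rest of the section, $Q$ is a Borel set satisfying \eqref{eq:N}, and
\[C=(\beta+1)(\beta+2).\]

\begin{lmm}\label{l:key}
If $y\in\Omega$ and $\kappa$ is a finite Borel measure concentrated on
$Q\cap B(y,s)$, then
\[\kappa(\Omega)^2\le C\int\kappa\bigl(\bar B(x,d(x,y))\bigr)\,d\kappa(x).\]
\end{lmm}

\begin{proof}
By homogeneity we may assume $\kappa(\Omega)=1$. Draw
$\xi_1,\ldots,\xi_{\beta+2}$ independently from $\kappa$. By \eqref{eq:N},
almost surely at least one of the $C$ events $d(\xi_i,\xi_j)\le d(\xi_i,y)$,
$i\ne j$, occurs. The probability of each is the integral in the statement.
\end{proof}

Define the {\em rank} of $y$ as seen from $x$ by
\[R(x,y)=\mu\bigl(\bar B(x,d(x,y))\bigr).\]
It is jointly measurable by Fubini's theorem. The next statement takes the place
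of \cite[Lemma 3.6]{KP}.

\begin{crllr}\label{c:key}
For all $y\in\Omega$ and $t>0$, the set
$D=\{x\in Q\cap B(y,s)\colon R(x,y)\le t\}$ satisfies $\mu(D)\le Ct$.
\end{crllr}

\begin{proof}
Lemma \ref{l:key}, applied to the restriction of $\mu$ to $D$, gives
$\mu(D)^2\le Ct\,\mu(D)$.
\end{proof}

\begin{rmrk}
Lemma \ref{l:key} is a crude measure version of Tur\'an's theorem: a graph
without large independent sets has many edges. This kind of averaging is
standard in extremal graph theory, and Katona \cite{katona} used Tur\'an's
theorem to obtain inequalities for i.i.d.\ random vectors. The covering argument
of \cite{KP} yields the better constant $\beta+1$ in Corollary \ref{c:key}, but
the value of the constant is immaterial for consistency.
\end{rmrk}

\section{Strong consistency without distance ties}\label{s:noties}

We say that $\mu$ has {\em no distance ties} if $\mu(S(x,r))=0$ for all
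$x\in\Omega$ and $r\ge0$. For complete $\Omega$, the following is
\cite[Theorem 3.1]{KP}.

\begin{thrm}[Kumari and Pestov]\label{th:noties}
Let $\Omega$ be a separable metric space, sigma-finite dimensional in the sense
of Nagata, and let $\mu$ have no distance ties. If $k\to\infty$ and $k/n\to0$,
then for every regression function $\eta$,
\[\int\abs{\eta_n-\eta}\,d\mu\to0\quad\text{almost surely.}\]
In particular, the $k$-NN rule is strongly consistent.
\end{thrm}

Call a Borel set $Q\subseteq\supp\mu$ a {\em piece} if, for some $\beta$ and
$s$, it satisfies \eqref{eq:N} and $\inf_{x\in Q}\mu(B(x,s))>0$. Whatever the
measure $\mu$, its support is covered by the countably many pieces
\[\{x\in\overline{\Omega_j}\cap\supp\mu\colon\mu(B(x,s_j))\ge1/l\},
\qquad j,l\ge1.\]
Finitely many of them cover all but an arbitrarily small part of the measure,
and $\abs{\eta_n-\eta}\le1$. It is therefore enough to fix a piece $Q$ and prove
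that $\int_Q\abs{\eta_n-\eta}\,d\mu\to0$ almost surely.

\begin{proof}[Proof of Theorem \ref{th:noties}]
Recall that $\alpha=k/n$, and put
\[A_n(x)=\{y\colon R(x,y)\le\alpha\},\qquad
J_n(x)=\{i\le n\colon X_i\in A_n(x)\}.\]
These sets have three properties.
\begin{itemize}
\item[(a)] $\mu(A_n(x))=\alpha$. Indeed, $d(x,X)$ has a continuous distribution
function, so $R(x,X)$ is uniform.
\item[(b)] One of the sets $J_n(x)$, $N_k(x)$ contains the other. Indeed, if
$i\in J_n(x)\setminus N_k(x)$, then $R(x,X_j)\le R(x,X_i)\le\alpha$ for every
$j\in N_k(x)$.
\item[(c)] If $\alpha<\mu(B(x,r))$, then $A_n(x)\subseteq B(x,r)$. Indeed,
$d(x,y)\ge r$ implies $R(x,y)\ge\mu(B(x,r))$.
\end{itemize}
We measure the influence of a point $y\in\Omega$ by
\[h_n(y)=\alpha^{-1}\mu\{x\in Q\colon y\in A_n(x)\}.\]
As soon as $\alpha<\inf_{x\in Q}\mu(B(x,s))$, property (c) and Corollary
\ref{c:key} give
\begin{equation}\label{eq:h}
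h_n(y)\le C\quad\text{for all }y\in\Omega.
\end{equation}
The next three steps use only (a), (b) and (c).

\smallskip
{\em Step 1: a majorant.} By (b), the sets $N_k(x)$ and $J_n(x)$ differ in
exactly $\abs{\sharp J_n(x)-k}$ indices. Since $\abs{Y_i-\eta(x)}\le1$,
\begin{equation}\label{eq:major}
\int_Q\abs{\eta_n-\eta}\,d\mu\le F_n:=\frac1k\int_Q\Bigl(
\Bigl\lvert\sum_{i\in J_n(x)}(Y_i-\eta(x))\Bigr\rvert
+\abs{\sharp J_n(x)-k}\Bigr)d\mu(x).
\end{equation}

{\em Step 2: its fluctuations.} Suppose $h_n\le H$ everywhere. When a labelled
point located at $y$ is replaced with one located at $y'$, the integrand of
$F_n$ changes by at most $2\chi_{A_n(x)}(y)+2\chi_{A_n(x)}(y')$. So $F_n$
changes by at most $4H\alpha/k=4H/n$, and by Theorem \ref{th:mcd},
\begin{equation}\label{eq:conc}
\PP[F_n\ge\E F_n+\ve]\le\exp\left(-\frac{n\ve^2}{8H^2}\right).
\end{equation}

{\em Step 3: its mean.} For fixed $x$, both $\sum_{i\in J_n(x)}(Y_i-\eta(x))$
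and $\sharp J_n(x)$ are sums of $n$ independent terms, the $i$-th bounded in
absolute value by $\chi_{A_n(x)}(X_i)$. By (a), their variances are at most
$n\alpha=k$, and their means are $n\int_{A_n(x)}(\eta(y)-\eta(x))\,d\mu(y)$ and
$k$. As $\E\abs T\le\abs{\E T}+\sqrt{\mathrm{Var}\,T}$, we get
\[\E F_n\le\frac2{\sqrt k}+\Delta_n(\eta),\quad\text{where}\quad
\Delta_n(f)=\int_Q\frac1\alpha\int_{A_n(x)}\abs{f(y)-f(x)}\,d\mu(y)\,d\mu(x).\]
Let $f$ be bounded and continuous. For each $x\in Q\subseteq\supp\mu$ the inner
average tends to zero by (a) and (c), so $\Delta_n(f)\to0$ by dominated
convergence. By the triangle inequality and Fubini's theorem,
$\Delta_n(\eta)\le\Delta_n(f)+\int\abs{\eta-f}(1+h_n)\,d\mu$. Thus
\begin{equation}\label{eq:mean}
\limsup_n\E F_n\le\limsup_n\int\abs{\eta-f}\,(1+h_n)\,d\mu
\end{equation}
for every bounded continuous $f$.

\smallskip
Now insert \eqref{eq:h}. The right side of \eqref{eq:mean} is at most
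$(1+C)\lVert\eta-f\rVert_{L^1(\mu)}$, which can be made arbitrarily small, so
$\E F_n\to0$. With $H=C$ the bounds \eqref{eq:conc} are summable for each
$\ve>0$, so $F_n\to0$ almost surely by the Borel--Cantelli lemma. By
\eqref{eq:major} and \eqref{eq:plugin}, the theorem follows.
\end{proof}

\section{Strong consistency with distance ties}\label{s:ties}

From now on $\mu$ is arbitrary. The method of breaking ties now matters: the
usual uniform one can destroy strong consistency even in a one-point space
\cite[Subsection 1.3]{KP}. We use the method of \cite{DGKL}.

Let $\lambda$ be the Lebesgue measure on $\I=[0,1]$, and
$\nu=\mu\otimes\lambda$. Attach to $X,X_1,X_2,\ldots$ independent uniform marks
$Z,Z_1,Z_2,\ldots\in\I$, independent of the data. A query $u=(x,z)$ orders the
points $v=(y,w)$ of $\Omega\times\I$ by comparing the pairs
$(d(x,y),\abs{z-w})$ lexicographically; denote this preorder by $\preceq_u$. Let
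$N_k(u)$ index the first $k$ of the points $(X_i,Z_i)$, $i\le n$, with any
remaining ties resolved by index. Then $\eta_n$ and $g_n$ are functions on
$\Omega\times\I$, and $\mathrm{err}(g_n)$ is the probability that
$g_n(X,Z)\ne Y$, given the marked sample. We regard functions on $\Omega$ as
functions on $\Omega\times\I$, and \eqref{eq:plugin} holds with $\nu$ in place
of $\mu$.

\begin{thrm}\label{th:ties}
Let $\Omega$ be a separable metric space, sigma-finite dimensional in the sense
of Nagata, and let ties be broken as above. If $k\to\infty$ and $k/n\to0$, then
$\int\abs{\eta_n-\eta}\,d\nu\to0$ almost surely for every law of $(X,Y)$. In
particular, the $k$-NN rule is strongly universally consistent.
\end{thrm}

\begin{rmrk}
In a non-Archimedean space any two balls are nested or disjoint. Selecting the
maximal members of a finite family shows that the Nagata dimension is zero. So
Theorem \ref{th:ties} contains \cite[Theorem 4.1]{KP}.
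\end{rmrk}

As before, it suffices to work over a fixed piece $Q$, with $n$ so large that
$\alpha<\inf_{x\in Q}\mu(B(x,s))\le 1$. For $u=(x,z)$, $v=(y,w)$ and $r=d(x,y)$,
the rank is now
\begin{equation}\label{eq:rank}
\hat R(u,v)=\nu\{v'\colon v'\preceq_uv\}=\mu(B(x,r))+\theta(z,w)\,\mu(S(x,r)),
\end{equation}
where $\theta(z,w)=\lambda\{w'\in\I\colon\abs{z-w'}\le\abs{z-w}\}$. Note that
$\abs{z-w}\le\theta(z,w)\le1$, and that $\theta(z,\cdot)$ is uniformly
distributed under $\lambda$. Put
\begin{gather*}
A_n(u)=\{v\colon\hat R(u,v)\le\alpha\},\qquad
J_n(u)=\{i\le n\colon(X_i,Z_i)\in A_n(u)\},\\
h_n(v)=\alpha^{-1}\nu\{u\in Q\times\I\colon v\in A_n(u)\}.
\end{gather*}

Properties (b) and (c) hold for the same reasons as before, the conclusion of
(c) being $A_n(u)\subseteq B(x,r)\times\I$. To check (a), that is,
$\nu(A_n(u))=\alpha$, let $q=\sup\{r\ge0\colon\mu(B(x,r))\le\alpha\}$. Then
$a=\alpha-\mu(B(x,q))$ lies between $0$ and $\mu(S(x,q))$. By \eqref{eq:rank},
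the set $A_n(u)$ consists of $B(x,q)\times\I$ and of those
$(y,w)\in S(x,q)\times\I$ for which $\theta(z,w)\,\mu(S(x,q))\le a$. The second
part has measure $a$, as required.

What fails is the constant bound \eqref{eq:h}, even in dimension zero
\cite[Example 4.6]{KP}. We replace it by two weaker estimates, one for each of
its two uses.

\begin{lmm}\label{l:ties}
Let $\bar h_n(y)=\int_0^1h_n(y,w)\,dw$. Then
\begin{enumerate}
\item[(i)] $h_n(v)\le2C(1-\ln\alpha)$ for all $v\in\Omega\times\I$;
\item[(ii)] $\int\bar h_n^2\,d\mu\le C$.
\end{enumerate}
\end{lmm}

\begin{proof}
(i) Fix $v=(y,w)$ and $z\ne w$. By \eqref{eq:rank},
$\hat R((x,z),v)\ge\abs{z-w}R(x,y)$. So every $x\in Q$ with $v\in A_n(x,z)$
satisfies $R(x,y)\le\alpha/\abs{z-w}$, and also $d(x,y)<s$ by (c). By Corollary
\ref{c:key}, these $x$ form a set of measure at most
$C\min\{1,\alpha/\abs{z-w}\}$. Integrating over $z$,
\[\alpha h_n(v)\le2C\int_0^1\min\{1,\alpha/t\}\,dt=2C\alpha(1-\ln\alpha).\]

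(ii) For $x\in Q$ and $y\in\Omega$, let
\[K(x,y)=\alpha^{-1}(\lambda\otimes\lambda)\{(z,w)\colon(y,w)\in A_n(x,z)\},\]
so that $\bar h_n(y)=\int_QK(x,y)\,d\mu(x)$. For fixed $x$, the bounded function
$K(x,\cdot)$ has $\mu$-integral one by (a), and vanishes outside $B(x,s)$ by
(c). Moreover, $d(x,x')\le d(x,y)$ implies $K(x,y)\le K(x,x')$, because then
$(x',w)\preceq_{(x,z)}(y,w)$ for all $z,w$. Lemma \ref{l:key}, applied to the
measure $d\kappa(x)=K(x,y)\,d\mu(x)$ on $Q$, gives
\begin{align*}
\bar h_n(y)^2
&\le C\int_Q\int_{Q\cap\bar B(x,d(x,y))}K(x,y)K(x',y)\,d\mu(x')\,d\mu(x)\\
&\le C\int_Q\int_QK(x,x')K(x',y)\,d\mu(x')\,d\mu(x).
\end{align*}
Integrating first over $y$, then over $x'$, and last over $x$, we obtain
$\int\bar h_n^2\,d\mu\le C\mu(Q)\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ties}]
Since (a), (b) and (c) hold, Steps 1--3 of Section \ref{s:noties} apply with
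$\nu$, $Q\times\I$ and $(X_i,Z_i)$ in place of $\mu$, $Q$ and $X_i$, the
function $f$ still being bounded and continuous on $\Omega$. They yield a
majorant $F_n$ of $\int_{Q\times\I}\abs{\eta_n-\eta}\,d\nu$ satisfying
\eqref{eq:conc} and \eqref{eq:mean}. As $\eta$ and $f$ do not depend on the
mark, the integral in \eqref{eq:mean} is
\[\int\abs{\eta-f}(1+h_n)\,d\nu=\int\abs{\eta-f}(1+\bar h_n)\,d\mu
\le(1+\sqrt C)\,\lVert\eta-f\rVert_{L^2(\mu)},\]
by the Cauchy--Schwarz inequality and Lemma \ref{l:ties}(ii). Hence
$\E F_n\to0$. By Lemma \ref{l:ties}(i) and $\alpha\ge1/n$, we may take
$H=2C(1+\ln n)$ in \eqref{eq:conc}. The resulting bounds are still summable, so
$F_n\to0$ almost surely.
\end{proof}

\begin{rmrk}
The sets $A_n(u)$ are essentially those of \cite{DGKL}. Kumari and Pestov
observed that a logarithmic loss is harmless, proved a bound like (i) in
non-Archimedean spaces, and asked for one in any finite dimension
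\cite[Lemma 4.7 and Remark 4.8]{KP}. Without ties, $h_n$ is a localized form of
the fixed-mass density of \cite{GPWW}, where an $L^2$ bound on that density is
used as a hypothesis in place of Stone's uniform bound. The squaring in the
proof of (ii) is in the spirit of the classical $TT^\ast$ method for maximal
operators.
\end{rmrk}

\section{The class of spaces}\label{s:final}

Pestov \cite[Theorem 1.2 and the comments after it]{P} proves that if a complete
separable metric space is not sigma-finite dimensional in the sense of Nagata,
then for any $k\to\infty$ with $k/n\to0$ there is a learning problem on which the
error of the $k$-NN rule does not converge to the Bayes error even in
probability, however ties are broken. Combining that result, which has not been
used so far, with Theorem \ref{th:ties}, we obtain a characterization.

\begin{crllr}
Under the tie-breaking of Devroye, Gy\"orfi, Krzy\.zak, and Lugosi, the $k$-NN
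rule is strongly universally consistent in a complete separable metric space if
and only if the space is sigma-finite dimensional in the sense of Nagata.
\end{crllr}

\begin{thebibliography}{99}

\bibitem{AQ} P. Assouad and T. Quentin de Gromard, Recouvrements, d\'erivation
des mesures et dimensions. {\em Rev. Mat. Iberoam.} {\bf 22} (2006), 893--953.

\bibitem{CG} F. C\'erou and A. Guyader, Nearest neighbor classification in
infinite dimension. {\em ESAIM Probab. Stat.} {\bf 10} (2006), 340--355. For the
corrected statement of the main theorem, see \cite{P}.

\bibitem{CD} K. Chaudhuri and S. Dasgupta, Rates of convergence for nearest
neighbor classification. {\em Advances in Neural Information Processing Systems}
{\bf 27} (2014).

\bibitem{CKP} B. Collins, S. Kumari, and V.G. Pestov, Universal consistency of
the $k$-NN rule in metric spaces and Nagata dimension. {\em ESAIM Probab. Stat.}
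{\bf 24} (2020), 914--934.

\bibitem{DG} L. Devroye and L. Gy\"orfi, {\em Nonparametric Density Estimation:
The $L_1$ View}. Wiley, New York, 1985.

\bibitem{DGKL} L. Devroye, L. Gy\"orfi, A. Krzy\.zak, and G. Lugosi, On the
strong universal consistency of nearest neighbor regression function estimates.
{\em Ann. Statist.} {\bf 22} (1994), 1371--1385.

\bibitem{DGL} L. Devroye, L. Gy\"orfi, and G. Lugosi, {\em A Probabilistic
Theory of Pattern Recognition}. Springer, New York, 1996.

\bibitem{GPWW} L. Gy\"orfi, V.G. Pestov, H. Walk, and R. Weiss, On
$k$-nearest-neighbor regression in metric spaces. Preprint, arXiv:2610.41896
(2026).

\bibitem{katona} G.O.H. Katona, Graphs, vectors and probabilistic inequalities
(in Hungarian). {\em Mat. Lapok} {\bf 20} (1969), 123--127.

\bibitem{KP} S. Kumari and V.G. Pestov, Universal consistency of the $k$-NN rule
in metric spaces and Nagata dimension. II. {\em ESAIM Probab. Stat.} {\bf 28}
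(2024). We follow the numbering of arXiv:2305.17282, version of March 20, 2024;
section numbers in the journal are larger by one.

\bibitem{McD} C. McDiarmid, On the method of bounded differences. In {\em
Surveys in Combinatorics, 1989}, London Math. Soc. Lecture Note Ser. 141,
Cambridge Univ. Press, 1989, 148--188.

\bibitem{P} V.G. Pestov, Universal consistency of the $k$-NN rule in metric
spaces and Nagata dimension. III. Preprint, arXiv:2512.17058, version of June 4,
2026.

\bibitem{preiss83} D. Preiss, Dimension of metrics and differentiation of
measures. In {\em General Topology and its Relations to Modern Analysis and
Algebra V}, Sigma Ser. Pure Math. 3, Heldermann, Berlin, 1983, 565--568.

\bibitem{stone} C.J. Stone, Consistent nonparametric regression. {\em Ann.
Statist.} {\bf 5} (1977), 595--645.

\bibitem{Z} L.C. Zhao, Exponential bounds of mean error for the nearest neighbor
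estimates of regression functions. {\em J. Multivariate Anal.} {\bf 21} (1987),
168--178.

\end{thebibliography}

\end{document}
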